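# The complexity of optimal excitation and measurement patterns for state-space tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to choose the most accurate minimal excitation and measurement pattern (EMP) of a tree network. The modules are gains with a unit delay, the excitations and sensor noises are white and independent, and accuracy is the trace of the asymptotic covariance matrix at given parameter values. For fully symmetric trees with a fixed rational gain $a\ne0$, where the only input is the topology, we prove a dichotomy. The best EMP can be found in polynomial time if $|a|=1$, and finding it is NP-hard for every other $a$. Nevertheless, for every tree with arbitrary rational gains and variances, an EMP within a factor $1+\varepsilon$ of the best can be computed in time polynomial in the input size and in $1/\varepsilon$. For fully symmetric acyclic networks, with the gain as part of the input, even approximation within an exponential factor is NP-hard.

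## 1. Introduction

To identify a dynamic network one must decide which nodes to excite and which to measure. This choice is called an excitation and measurement pattern (EMP). For trees, Bazanella et al. (2019) showed that it suffices to excite the sources, measure the sinks, and do either at each remaining node. There are thus exponentially many minimal EMPs, and their accuracies can differ by many orders of magnitude.

The problem of finding the most accurate one was posed by Mapurunga and Bazanella (2021) for state-space branches and cycles. Variances in cascades of transfer functions were studied by Wahlberg et al. (2009), and the choice of their EMP by Mapurunga and Bazanella (2023). Trees were taken up by Mapurunga and Bazanella (2026). They wrote the information matrix as a sum over input-output pairs and solved two fully symmetric five-node stars. From these they drew guidelines based on node degrees, which they tested numerically on five-node trees. Their work leaves two questions. Can some refinement of the guidelines always give the best EMP, at least when only the topology matters? Can one design an EMP with guaranteed accuracy for an arbitrary tree?

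We answer both questions in the setting of that paper. The second answer is yes: the problem has a fully polynomial approximation scheme, with no restriction on degrees, gain magnitudes or signal-to-noise ratios. The first answer depends on the common gain $a$. An efficient exact rule exists for $|a|=1$ and, unless P = NP, for no other nonzero rational value.

Dynamic programming over rounded states goes back to Ibarra and Kim (1975). The closest use of it is by Mahalanabis and Štefankovič (2012), who select observed variables in Gaussian fields with a sparse precision matrix. Here the information matrix is dense along every path and depends on products of two decisions, so their method does not apply directly. Inapproximability of a different variance criterion, for sensor selection in Kalman filtering, was proved by Ye et al. (2020).

Sections 2 and 3 state the problem, and Section 4 writes the criterion as a sum of local terms. The approximation scheme is given in Section 5 and the dichotomy in Section 6. Section 7 shows that the scheme cannot be extended to acyclic networks unless P = NP. Section 8 concludes.

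## 2. Network Setting

We consider networks with $n$ nodes, none of them isolated, described by

$$
w(t)=A^0w(t-1)+Br(t),\qquad y(t)=Cw(t)+\nu(t). \tag{1}
$$

The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. The pair $(\mathcal B,\mathcal C)$ is the EMP. An edge $e=(u,v)$ from $u$ to $v$ has gain $a_e=A^0_{vu}\neq0$, and we put $g_e=a_e^2$. A source has no incoming edge, a sink has no outgoing edge, and all other nodes are internal.

An EMP is *valid* if it makes the gains generically identifiable. It is *minimal* if it minimizes $|\mathcal B|+|\mathcal C|$ among valid EMPs.

**Definition 2.1.** A *tree* is a digraph obtained by orienting the edges of an undirected tree. A *multitree* is an acyclic digraph with at most one directed path between any two nodes.

**Proposition 2.1** (Bazanella et al., 2019). *A valid EMP excites every source, measures every sink, and excites or measures every internal node. For trees these conditions are also sufficient.*

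The conditions suffice for multitrees too. Indeed, each edge lies on a path from a source to a sink, and the transfer functions between nodes of that path are those of the path alone. In both classes, a minimal EMP therefore gives each internal node exactly one *status*, excited or measured.

## 3. The Design Problem

We make the following assumptions.

- (a) The excitations are independent zero-mean white noises. Node $v$, if excited, receives variance $\sigma_v>0$.
- (b) The sensor noises are zero-mean Gaussian white noises, independent of each other and of the excitations. Node $v$, if measured, has noise variance $\lambda_v>0$.

Acyclic networks are stable for all gains. Let $M$ be the information matrix per sample, so that $P=M^{-1}$ is the asymptotic covariance of the prediction error estimate (Ljung, 1999).

Put $\xi_v=\sigma_v$ for $v\in\mathcal B$ and $\eta_v=1/\lambda_v$ for $v\in\mathcal C$, with both equal to zero otherwise. Let $\Gamma_{ij}$ be the product of the $g_e$ on the path from $i$ to $j$. It is $1$ if $i=j$ and $0$ if there is no path. In a multitree every nonzero transfer function is a product of gains times a delay. Summing the partial information matrices of Mapurunga and Bazanella (2026) therefore gives

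$$
M[e,f]=\frac1{a_ea_f}\sum\xi_i\Gamma_{ij}\eta_j, \tag{2}
$$

where the sum is over the pairs $(i,j)$ whose path contains both $e$ and $f$.

**Problem 1.** Given the graph and rational values of $a_e$, $\sigma_v$ and $\lambda_v$, find a minimal EMP that minimizes $J=\operatorname{tr}P$. We call it a *best* EMP.

**Definition 3.1.** A network is *fully symmetric with gain $a$* if $|a_e|=|a|$, $\sigma_v=\sigma$ and $\lambda_v=\lambda$ for all edges and nodes.

In that case $J$ is proportional to $\lambda/\sigma$, so we take $\sigma=\lambda=1$ and write $g=a^2$.

## 4. Computing the Variances

For each node define

$$
\begin{aligned}
U_v&=\sum_{e=(u,v)}g_e\alpha_u, &\qquad \alpha_v&=\xi_v+U_v,\\
D_v&=\sum_{e=(v,w)}g_e\beta_w, & \beta_v&=\eta_v+D_v.
\end{aligned} \tag{3}
$$

Thus $\alpha_v=\sum_i\xi_i\Gamma_{iv}$ is the signal power at $v$, and $\beta_v=\sum_j\Gamma_{vj}\eta_j$ is the precision with which the sensors see $v$. Let

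$$
\Delta_v=\alpha_v\beta_v-U_vD_v=\xi_vD_v+\eta_vU_v+\xi_v\eta_v .
$$

For a valid EMP, $\alpha_v$, $\beta_v$ and $\Delta_v$ are positive.

**Lemma 4.1.** *For a valid EMP of a multitree and an edge $e=(u,v)$,*

$$
P[e,e]=\frac1{\alpha_u\beta_v}+g_e\left(\frac{U_u}{\alpha_u\Delta_u}+\frac{D_v}{\beta_v\Delta_v}\right). \tag{4}
$$

*Proof.* Let $L[e,f]=a_ea_fM[e,f]$, and let $W$ be diagonal with entries $W_e=\alpha_ug_e\beta_v=L[e,e]$. For $e=(u,v)$, set $Q[e,f]=W_f/(\alpha_v\beta_v)$ if $f$ leaves $v$, and $Q[e,f]=0$ otherwise. The matrix $Q$ is nilpotent.

If $e$ precedes $f=(u',v')$ on a path, then (2) gives $L[e,f]=\alpha_ug_e\Gamma_{vu'}g_f\beta_{v'}$. The product of the entries of $Q$ along that path telescopes, so this is also the $(e,f)$ entry of $W(I-Q)^{-1}$. Hence

$$
L=W(I-Q)^{-1}+(I-Q^T)^{-1}W-W .
$$

This has the same form as the second moments of visit counts in an absorbing Markov chain (Kemeny and Snell, 1960). It follows that

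$$
Z:=(I-Q^T)L(I-Q)=W-Q^TWQ .
$$

The matrix $Z$ is block diagonal, with one block $Z_v$ for the edges leaving each node $v$. Let $\mathbf w$ be the vector of their weights $W_f$, whose sum is $\alpha_vD_v$. The weights of the edges entering $v$ sum to $U_v\beta_v$. By the Sherman–Morrison formula,

$$
Z_v=\operatorname{diag}(\mathbf w)-\frac{U_v}{\alpha_v^2\beta_v}\mathbf w\mathbf w^T,\qquad
Z_v^{-1}=\operatorname{diag}(\mathbf w)^{-1}+\frac{U_v}{\alpha_v\Delta_v}\mathbf 1\mathbf 1^T .
$$

Now $L^{-1}=(I-Q)Z^{-1}(I-Q^T)$. Row $e$ of $I-Q$ consists of a unit entry in block $u$ and the vector $-\mathbf w^T/(\alpha_v\beta_v)$ in block $v$. Since $\mathbf w^TZ_v^{-1}\mathbf w=\alpha_v^2\beta_vD_v/\Delta_v$, we get

$$
L^{-1}[e,e]=\frac1{W_e}+\frac{U_u}{\alpha_u\Delta_u}+\frac{D_v}{\beta_v\Delta_v}.
$$

Multiplying by $g_e$ gives (4). ∎

Let $G_v^+$ and $G_v^-$ be the sums of $g_e$ over the edges leaving and entering $v$. The criterion splits into nonnegative *edge terms* and *node terms*:

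$$
J=\sum_{(u,v)}\frac1{\alpha_u\beta_v}+\sum_v\rho_v,\qquad
\rho_v=\frac1{\Delta_v}\left(G_v^+\frac{U_v}{\alpha_v}+G_v^-\frac{D_v}{\beta_v}\right). \tag{5}
$$

Sources and sinks have $\rho_v=0$. Under a minimal EMP of a fully symmetric network, an internal node with in-degree $p_v$ and out-degree $q_v$ has

$$
\rho_v=\begin{cases}
\dfrac g{D_v}\left(p_v+q_v-\dfrac{q_v}{U_v+1}\right)&\text{if $v$ is excited},\\[3mm]
\dfrac g{U_v}\left(p_v+q_v-\dfrac{p_v}{D_v+1}\right)&\text{if $v$ is measured}.
\end{cases} \tag{6}
$$

For example, take the star with one source and three sinks. Exciting the centre gives $J=(4g^2+11g+1)/(3g(1+g))$, and measuring it gives $J=(4g+3)/g$. Their ratio is the one found by Mapurunga and Bazanella (2026).

**Lemma 4.2.** *Fix the status of $v$, and multiply $U_v$ and $D_v$ by factors in $[1/\kappa,\kappa]$. Then $\alpha_v$ and $\beta_v$ change by a factor of at most $\kappa$, and $\rho_v$ by a factor of at most $\kappa^2$.*

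*Proof.* Each of $\alpha_v$, $\beta_v$ and $\Delta_v$ is affine in $(U_v,D_v)$ with nonnegative coefficients. The ratios $U_v/(\xi_v+U_v)$ and $D_v/(\eta_v+D_v)$ also change by a factor of at most $\kappa$. ∎

The rest of the network thus affects a node through two numbers, which need only be known to a small relative error.

## 5. How Close to the Best EMP Can One Get?

**Theorem 5.1.** *For every tree and every $0<\varepsilon\le1$, a minimal EMP with $J\le(1+\varepsilon)\min J$ can be computed with $O(n^7\varepsilon^{-3}\log^3n)$ arithmetic and rounding operations on numbers of polynomial length. For fully symmetric trees with $|a|=1$, a best EMP can be computed with $O(n^4)$ operations.*

*Proof.* We round the recursion (3) and minimize the rounded criterion exactly.

*Rounding.* Root the underlying undirected tree. Order the neighbours of each node so that its parent comes last. Let $\operatorname{fl}$ round down to a fixed number of significant binary digits, chosen so that its relative error bound $\delta$ lies in $(\varepsilon/(16n),\varepsilon/(8n)]$.

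For a given EMP, define $\tilde U_v$ by starting from $z=0$ and applying $z\leftarrow\operatorname{fl}(z+g_e\tilde\alpha_u)$ for the incoming edges in order. Put $\tilde\alpha_v=\xi_v+\tilde U_v$. Define $\tilde D_v$ and $\tilde\beta_v$ likewise, and let $\tilde J$ be (5) evaluated at these values.

Each contribution to a sum is rounded at most once per edge of the tree. Every rounded partial sum is therefore between $1-\varepsilon/8$ and $1$ times the exact one. By Lemma 4.2, $\tilde J/J$ lies between $(1-\varepsilon/8)^2$ and its inverse for every EMP. A minimizer of $\tilde J$ is thus within a factor $(1-\varepsilon/8)^{-4}\le1+\varepsilon$ of the best.

*Number of values.* An exact partial sum for $U_v$ is a sum of some of the numbers $\sigma_i\Gamma_{iv}$. If its largest term is $z$, the rounded sum lies in $[z/2,nz]$. There are at most $n$ choices of $z$, and each interval contains $O(\delta^{-1}\log n)$ rounded numbers. All rounded partial sums for $U_v$ thus belong to a list of size

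$$
\Lambda=O(n^2\varepsilon^{-1}\log n),
$$

which includes zero and can be computed in advance. The same holds for $D_v$, and hence for the positive numbers $\tilde\alpha_v$ and $\tilde\beta_v$. Values outside these lists are discarded below, since no EMP produces them.

*Minimization.* Consider the edge between a node $v$ and its parent. Its *state* is the pair formed by $\tilde\alpha$ at its tail and $\tilde\beta$ at its head. Whichever way the edge points, the coordinate at $v$ depends only on the statuses in the subtree of $v$. The coordinate at the parent depends only on the statuses outside it, and is their only influence on the subtree.

Let $F_v(\alpha,\beta)$ be the least sum of the terms of $\tilde J$ on the subtree and on this edge, given the parent's coordinate. The minimum is over the statuses that produce the stated coordinate at $v$, and is $+\infty$ if there are none.

Let $u_1,u_2,\dots$ be the children that are in-neighbours of $v$. Set $I_0(\beta,0)=0$, set $I_0(\beta,z)=+\infty$ for $z\neq0$, and compute

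$$
I_i(\beta,z)=\min\left\{I_{i-1}(\beta,z')+F_{u_i}(\alpha,\beta):\ \operatorname{fl}(z'+g_{(u_i,v)}\alpha)=z\right\}.
$$

Call the last table $I$. Process the children that are out-neighbours in the same way, obtaining a table $H(\alpha,z')$.

Now enumerate the allowed status of $v$, the two partial sums $z$ and $z'$, and the parent's coordinate. One more rounded addition determines $\tilde U_v$ and $\tilde D_v$, and hence the state of the edge. The least cost of this choice is

$$
I(\tilde\beta_v,z)+H(\tilde\alpha_v,z')+\tilde\rho_v+\text{the edge term}.
$$

Minimizing over the choices with the same state gives $F_v$. At the root, omit the parent and the edge term. This gives $\min\tilde J$, and backtracking gives an EMP that attains it.

The work is $O(\Lambda^3)$ per node and per edge. Each finite table entry is a sum of $O(n)$ rationals of polynomial length.

For a fully symmetric tree with $g=1$, every partial sum is an integer between $0$ and $n$. No rounding is then needed, and $\Lambda=O(n)$. ∎

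The proof applies unchanged to any nonnegative weighted sum of the variances, including the variance of a single module. It also gives a polynomial scheme for valid EMPs with prescribed numbers of excitations and measurements. For this, allow a node to have both statuses and add two counters to the tables.

The gains need not be known exactly. Suppose that each $g_e$ is known within a factor $\kappa$, and that directed paths have at most $d$ edges. By (3), (5) and Lemma 4.2, $J$ is known within a factor $\kappa^{2d+1}$. The computed EMP is then within a factor $(1+\varepsilon)\kappa^{4d+2}$ of the best for the true network.

## 6. When Can the Best EMP Be Found Exactly?

We now show that the unit gain is the only exception to hardness.

**Theorem 6.1.** *Fix a rational number $a$ with $|a|\notin\{0,1\}$. Finding a best EMP of a fully symmetric tree with gain $a$ is NP-hard. Deciding whether some minimal EMP of such a tree has $J$ at most a given rational number is NP-complete.*

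Membership in NP follows from (5). For hardness we use Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). Given triples $S_1,\dots,S_m\subseteq\{1,\dots,h\}$, one must decide whether some of them partition $\{1,\dots,h\}$. We may assume that $3$ divides $h$, that $h\le3m$, and that $m$ exceeds any constant depending on $g$. Asymptotic notation refers to $m\to\infty$, with constants depending only on $g$.

Since all gains and variances are equal, every number in the reduction has to be built from topology. We first give a skeleton common to all $g\ne1$, and then complete it separately for $g<1$ and $g>1$.

### 6.1 The skeleton

Let $\tau$ be the least integer such that $\theta:=\min(g,1/g)^\tau\le1/(4m)$. Then $\tau=O(\log m)$.

The skeleton has a *hub* $o$ with $m$ in-neighbours $c_1,\dots,c_m$, called *collectors*. Collector $c_k$ has four *switches*: a *leader* with label $j=0$, and three *followers* with labels $j\in S_k$. Each switch $s$ is joined to its collector by a directed path of its own, its *line*. The line has $d_s=1+\tau j$ edges if $g<1$, and $d_s=1+\tau(h-j)$ edges if $g>1$. In both cases

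$$
\omega_s:=g^{d_s}=\omega\theta^j,
$$

where $\omega$ is the weight of a leader. Both $|\log\omega|$ and $|\log\theta^h|$ are $O(m\log m)$.

We will attach leaves to the skeleton nodes and disjoint trees to the switches, so that all skeleton nodes become internal. Every internal node other than a switch will have a *prescribed* status, which is "measured" on the skeleton. A minimal EMP is *standard* if it respects these prescriptions. It is then described by variables $x_s\in\{0,1\}$, with $x_s=1$ when switch $s$ is excited.

By (5) and (6), the terms containing $\alpha_v$ at a measured internal node add up to $b_v/\alpha_v$, where

$$
b_v=g\left(p_v+q_v-\frac{p_v}{\beta_v}\right)+\sum_{(v,w)}\frac1{\beta_w}\ \ge\ g. \tag{7}
$$

In a standard EMP, $\beta_v$ and $b_v$ at the collectors and the hub do not depend on $x$. Write $z_k=\alpha_{c_k}$ and $z_o=\alpha_o$. Up to additive constants,

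$$
z_k=\sum_{s\text{ of }c_k}\omega_sx_s,\qquad z_o=gY,\qquad\text{where } Y=\sum_s\omega_sx_s .
$$

Every other term of (5) depends on at most one switch. Hence there are numbers $\varphi_s$, independent of $x$, such that

$$
J=\text{const}+\sum_s\varphi_sx_s+\sum_k\frac{b_{c_k}}{z_k}+\frac{b_o}{z_o}. \tag{8}
$$

Say that $S_k$ is *selected* if its followers are excited and its leader is measured. Say that it is *rejected* if all four statuses are the opposite. Let $z_k'$ and $z_k''$ be the values of $z_k$ in these two cases. Let $z_*$ be the value of $z_o$ when $Y$ equals

$$
Y_*=\omega\Big(m-\frac h3+\sum_{j=1}^h\theta^j\Big).
$$

For a switch $s$ of $c_k$, define the target

$$
\varphi_s^*=\omega_s\left(\frac{b_{c_k}}{z_k'z_k''}+\frac{g\,b_o}{z_*^2}\right). \tag{9}
$$

Finally, let $V$ be the largest value of any $z_k$ or $z_o$ over all $x$. Note that $z_*\le V$, and put

$$
\gamma=\frac{\min(g,g^3)\,\omega^2\theta^{2h}}{4V^3}.
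$$

**Lemma 6.1.** *Suppose that the completed tree satisfies the following conditions.*

- *(A) Every best EMP is standard.*
- *(B) $|\varphi_s-\varphi_s^*|\le\gamma/(12m)$ for every switch.*

*Then one can compute in polynomial time a number $J_1$ such that $\min J\le J_1$ if and only if an exact cover exists.*

*Proof.* We use the identity

$$
\frac1z+\frac z{z'z''}=\frac1{z'}+\frac1{z''}+\frac{(z-z')(z-z'')}{zz'z''}.
$$

With (8) and (9) it gives $J=J_0+\sum_s(\varphi_s-\varphi_s^*)x_s+\Pi(x)$, where $J_0$ is a computable constant and

$$
\Pi(x)=\sum_kb_{c_k}\frac{(z_k-z_k')(z_k-z_k'')}{z_kz_k'z_k''}+b_o\frac{(z_o-z_*)^2}{z_oz_*^2}.
$$

The followers of $c_k$ have total weight at most $\omega/3$, so $z_k''-z_k'\ge2\omega/3$. If the leader is measured then $z_k\le z_k'$, and if it is excited then $z_k\ge z_k''$. All terms of $\Pi$ are therefore nonnegative. If $S_k$ is neither selected nor rejected, the relevant inequality has slack at least $\omega\theta^h$, and $\Pi\ge\gamma$.

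If every triple is selected or rejected, then $Y-Y_*=\omega\sum_{j=0}^h\iota_j\theta^j$ with integers $|\iota_j|\le m$. Here $\iota_0$ is $h/3$ minus the number of selected triples. For $j\ge1$, $\iota_j+1$ is the number of selected triples containing $j$. All $\iota_j$ vanish exactly for an exact cover, and then $\Pi=0$. Otherwise the first nonzero $\iota_j$ dominates, because $m\theta/(1-\theta)\le1/3$. This gives $|Y-Y_*|\ge\omega\theta^h/2$, and again $\Pi\ge\gamma$.

By (B), the $4m$ errors add up to at most $\gamma/3$. By (A), we can take $J_1=J_0+\gamma/2$. ∎

### 6.2 Tuning a switch

Condition (B) requires exponential precision, which we obtain as follows. A *tuner* of $s$ is an out-neighbour $t$ of $s$, prescribed to be measured, whose own out-neighbours are sink leaves. It has a *feed*, which is a path $f_\ell\to\dots\to f_1\to t$.

Adding $n_j$ source leaves at $f_j$ raises $\alpha_t$ by $\sum_jn_jg^{j+1}$. We call the $n_j$ *digits*. They do not change $b_t$, $U_s$, $D_s$ or any target (9). The terms along the feed do not depend on $x_s$. Thus, if $E$ is the value of $\alpha_t$ at $x_s=0$, the digits enter $\varphi_s$ only through

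$$
\psi(E)=\frac{b_t}{E+g}-\frac{b_t}E,\qquad\text{with }\ \psi'(E)=\Theta(b_t/E^3)\ \text{ for } E\ge1. \tag{10}
$$

We choose digits greedily. In order of decreasing weight $g^{j+1}$, each is taken as large as possible subject to $\varphi_s\le\varphi_s^*$. Suppose that some nonnegative increment of $E$, at most $N$ times the largest weight, gives equality. Then the first digit is at most $N$, the others are at most $\max(g,1/g)$, and the final error in $E$ is below the smallest weight.

### 6.3 Attenuating modules

**Lemma 6.2.** *For $g<1$, the skeleton can be completed in polynomial time so that (A) and (B) hold.*

*Proof.* Let $K=2m^5$. Give each switch $m$ identical tuners, each with one sink leaf and a feed of $m^2$ nodes. Give the hub one sink leaf, and give switch $s$ a number $N_s\in[K/2,2K]$ of sink leaves. Attach $K$ source leaves to every skeleton node, tuner and feed node. The digits will satisfy $n_1\le K$ and $n_j\le1/g$ for $j>1$. There are $O(m^4)$ internal nodes. All of them except the switches are prescribed to be measured.

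*Condition (A).* Let $\mathcal R$ be the set of internal nodes other than switches, and let $P_v\ge K$ count the source leaves at $v$. Each $v\in\mathcal R$ has one out-neighbour and no switch downstream. In any minimal EMP, therefore, $\beta_v\le\beta_v^\circ\le1/(1-g)$, where $\beta_v^\circ$ is the standard value.

In a standard EMP all degrees are $O(K)$, every internal node has $U_v\ge gK$, and every switch has $D_s\ge gK/2$. By (5) and (6),

$$
J\le\sum_{v\in\mathcal R}\frac{P_v}{\beta_v^\circ}+O(m^4).
$$

In any minimal EMP, the edges from source leaves contribute at least this sum. If some $v\in\mathcal R$ is excited, there is in addition $\rho_v\ge gK/\beta_v\ge g(1-g)K$. This exceeds $O(m^4)$, so such an EMP is not best.

*Condition (B).* The coefficients (7) are $O(K)$, and $\omega_s\le1$. Hence $\varphi_s^*=O(1/K)$. The target does not depend on the $N_s$ or on the digits.

Start with zero digits. We have $U_s=gK$, $D_s=gN_s+O(m)$ and $p_s+q_s=K+N_s+m+1$. Changing $x_s$ changes $b_v/\alpha_v$ by $O(1/K)$ at each of the $O(m\log m)$ tuners and line nodes of $s$. The edge terms at $s$ change by $O(1/K)$ in total. By (6),

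$$
\varphi_s=g(p_s+q_s)\left(\frac1{D_s}-\frac1{U_s}\right)+o(1).
$$

This tends to $3/2$ at $N_s=K/2$ and to $-3/2$ at $N_s=2K$.

The part of $\varphi_s$ that depends on $N_s$ consists of the difference of the two expressions in (6), together with

$$
\frac K{D_s(D_s+1)}-\frac{N_s}{U_s(U_s+1)}.
$$

Its derivative in $N_s$ is $O(1/K)$ throughout the interval. The least $N_s$ with $\varphi_s\le\varphi_s^*$ therefore leaves a deficit $O(1/K)$.

Now use the same digits in all $m$ tuners. Here $b_t=\Theta(K)$ and $E=\Theta(K)$. By (10), raising $E$ by $g^2K$ raises $\varphi_s$ by $\Theta(m/K)$, which exceeds the deficit. The greedy choice respects the bounds on the digits and leaves an error $O(g^{m^2})$. Since $V=O(mK)$, we have $\gamma\ge e^{-O(m\log m)}$, and (B) follows.

The tree has polynomial size, and all choices use exact arithmetic on rationals of polynomial length. ∎

### 6.4 Amplifying modules

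For $g>1$ a feed has no small weights. We compensate by making the signal powers exponentially large and tuning in three stages.

**Lemma 6.3.** *For $g>1$, the skeleton can be completed in polynomial time so that (A) and (B) hold.*

*Proof.* Let $K=m^4$, $\ell_0=8m^2$ and $R=Kg^{\ell_0+1}$. Give the hub $K$ sink leaves. Attach the following to each switch $s$:

- an *inlet*, a path of $\ell_0$ nodes leading into $s$, with $K+m$ source leaves at its far end;
- an *outlet*, a path of $\ell_0$ nodes leading out of $s$, with $K$ sink leaves at its far end;
- two tuners, each with $K$ sink leaves, whose feeds have $\ell_1=8m^2+1$ and $\ell_2=10m^2+1$ nodes and $K$ source leaves at the far end.

The outlet also receives digits, in the form of sink leaves. They raise $D_s$ just as feed digits raise $E$. On each feed and outlet there will be at most $m^2$ digit leaves at the far end and at most $g$ at any other node.

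*Condition (A).* In every minimal EMP, the groups of $K$ leaves determine $U_v$ and $D_v$ at all internal nodes up to a factor $1+o(1)$. Indeed, the extra leaves at a far end add a fraction $O(m^{-2})$. An internal node or digit at distance $i$ from a group adds $O(g^{-i}/K)$ times the contribution of that group, and these fractions are summable.

Up to a factor $1+o(1)$, we therefore have $U_s=D_s=R$ at a switch, and the following ratios elsewhere.

| Node $v$ | $U_v/D_v$ |
|---|---|
| on an inlet, at distance $j$ from the switch | $g^{-2j}$ |
| on an outlet, at distance $j$ from the switch | $g^{2j}$ |
| $f_j$ on a feed of $\ell_i$ nodes | $g^{\ell_i-2j}$ |
| tuner, line node, collector or hub | tends to $\infty$ |

Since $\ell_1$ and $\ell_2$ are odd, each ratio is at least $g$ or at most $1/g$. Prescribe "measured" in the first case and "excited" in the second.

A standard EMP has $J=o(1)$. To see this, note that $\max(U_v,D_v)\ge g^{\ell_0/2}$ at every internal node, so the node terms (6) are exponentially small. So are the edge terms, except those of digit leaves on feeds. A leaf at $f_j$ costs at most $1/(Kg^{j+1})$, so these cost $O(m/K)$ in total.

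A best EMP thus also has $J=o(1)$. Suppose that it excites a node $v$ prescribed to be measured, and change that status. By (6), $\rho_v$ falls by at least

$$
\frac{g(p_v+q_v)}{D_v}\left(1-\frac1{U_v}-\frac{D_v}{U_v}\right)\ge\frac c{D_v}
$$

for a constant $c>0$. All values in (3) change by a factor of at most $1+1/D_v$. By Lemma 4.2, the other terms rise by at most $3J/D_v=o(1)/D_v$ in total. This contradicts optimality. The case of a measured node prescribed to be excited follows by exchanging $U$ and $D$.

*Condition (B).* We have $b_{c_k}=O(1)$ and $b_o=O(K)$, while $z_k'$, $z_k''$ and $z_*$ are at least $\omega R$. Hence $\varphi_s^*=O(K/R^2)$. The target is independent of all digits.

In a standard EMP, the terms on the inlet, the outlet, the line and the edges at $s$ sum to $O(1/R)$, because they decay geometrically away from $s$. The far ends have degree $O(K)$, but their terms carry a further factor $g^{-\ell_0}$. By Lemma 4.2, changing $x_s$ changes all these terms by a relative amount $O(1/R)$. Since $s$ has degree five, (6) gives, uniformly in the digits,

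$$
\varphi_s=5g\left(\frac1{D_s}-\frac1{U_s}\right)+\psi(E_1)+\psi(E_2)+O(R^{-2}). \tag{11}
$$

Here both tuners have the same $b_t=\Theta(K)$, and $E_1=\Theta(R)$, $E_2=\Theta(Kg^{10m^2})$.

First keep the feed digits at zero. Let $D_*$ be the value of $D_s$ at which the explicit part of (11) equals $\varphi_s^*-m/R^2$. Both $\psi(E_i)$ are $O(K/R^2)$, so $D_*=U_s+O(K)$. With no outlet digits,

$$
U_s-D_s=mg^{\ell_0+1}-e^{O(m\log m)},
$$

where the second term comes from the line and the tuners. The increment needed to reach $D_*$ thus lies in $[0,m^2g^{\ell_0+1}]$. Expanding it greedily in outlet digits brings $D_s$ within $g^2$ of $D_*$, without changing $E_1$ or $E_2$. The deficit is now

$$
\varphi_s^*-\varphi_s=\frac{m+O(1)}{R^2}>0 .
$$

The digits of feed $i$ can raise $E_i$ by $m^2g^{\ell_i+1}=\Theta(E_i/m^2)$. By (10), they can remove any deficit up to $\Theta(m^2/E_i^2)$, leaving a nonnegative remainder $O(K/E_i^3)$.

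The first feed therefore reduces the deficit to $O(K/R^3)=O(g^{-24m^2})$. This is within the range $\Theta(m^{-6}g^{-20m^2})$ of the second feed, which reduces it to $O(g^{-30m^2})$. Since $V=O(m\omega R)$, we have $\gamma\ge g^{-24m^2}e^{-O(m\log m)}$, and (B) follows.

Again the tree has polynomial size, and all numbers used are rationals of polynomial length. ∎

*Proof of Theorem 6.1.* Complete the skeleton by Lemma 6.2 if $|a|<1$, and by Lemma 6.3 if $|a|>1$. Then apply Lemma 6.1. ∎

Thus, for these gains, no guideline that can be applied in polynomial time always selects a best EMP, unless P = NP. The trees in the proof have nodes of large degree, and their competing EMPs have nearly equal accuracy. Theorem 5.1 shows that such near ties are the only source of difficulty.

## 7. Does the Tree Topology Matter?

Lemma 4.1 holds for multitrees, so one might hope to extend Theorem 5.1 to them. This fails even in the fully symmetric case.

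**Theorem 7.1.** *Fix a positive integer $c$. For fully symmetric multitrees, with the rational gain given as part of the input, it is NP-hard to find a minimal EMP with $J\le2^{n^c}\min J$.*

*Proof.* We reduce from satisfiability, assuming that no variable occurs twice in one clause. For a variable with $k$ occurrences, introduce $x_i$ and $y_i$, with $i$ running cyclically over $\max(k,2)$ values. Add the clauses $x_i\vee y_i$ and $\neg y_i\vee\neg x_{i+1}$. They force all $x_i$ to be equal and all $y_i$ to be their negation. Replace the $i$th occurrence of the variable by $x_i$ if it is positive and by $y_i$ otherwise.

Every clause is now all positive or all negative. A positive clause and a negative clause share at most one variable.

Create a node for each variable, with a source and a sink of its own. For each positive clause, create a node with edges from its variables and an edge to a sink of its own. For each negative clause, do the same with all edges reversed. The result is a multitree. Take $a=2^{-n^c}/(3n^2)$, and read "excited" as "true" at the variable nodes.

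Given a satisfying assignment, measure the positive clauses and excite the negative ones. Every edge then has $\alpha_u\beta_v\ge g$. Every excited internal node has $D_v\ge g$, and every measured one has $U_v\ge g$. By (5) and (6), $J\le3n^2/g$.

Suppose instead that the formula is unsatisfiable, and take any minimal EMP. Some clause is violated, and by symmetry we may take it to be positive. Since $g\le1/(2n)$, induction in (3) gives $\alpha_v\le2$ and $U_v\le2ng$ everywhere. All variables of the clause are measured, so they have $\alpha\le2ng$.

If the clause node is measured, it has $\alpha\le2n^2g^2$, and its outgoing edge costs at least $1/(2n^2g^2)$. If it is excited, it has $\beta=g$, and each incoming edge costs at least $1/(2ng^2)$. In both cases $J\ge1/(2n^2g^2)$.

The two bounds on $J$ differ by the factor $1/(6n^4g)>2^{n^c}$. ∎

## 8. Conclusions

For state-space trees with independent white excitations and sensor noises, the most accurate minimal EMP can be approximated within $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. Exact optimization for fully symmetric trees is polynomial at unit gain and NP-hard at every other nonzero rational gain. For multitrees the variances obey the same formula, yet approximation is NP-hard when the gain is part of the input.

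We have not tried to minimize the exponent in Theorem 5.1. The results do not cover general transfer function modules, and they leave open exact optimization for fully symmetric trees of bounded degree with $|a|\ne1$.
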